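\documentclass[1p]{elsarticle}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{remark} \newtheorem{theorem}{Theorem}
\biboptions{sort&compress}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\begin{frontmatter}
\title{Mutual Information and Sample Complexity:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Pereg (arXiv:2209.14267) asserts that $2^{nI(X;Y)}$ training
examples make the generalization error as small as the training error, and gives
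a linear bound for smaller samples. We show that both assertions are false as
stated, so the theorem has no proof at full strength. We then give short proofs
of two corrected versions. The first keeps the original constants, under three
added hypotheses, and takes one line. The second keeps random sampling: for every
$\cR>I(X;Y)$, empirical risk minimization over dictionaries approaches the least
possible error from $2^{n\cR}$ examples, with the source, the target function and
the noise law all unknown. In general the threshold $I(X;Y)$ cannot be lowered.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A source with the asymptotic equipartition property (AEP) concentrates on a
typical set that may be far smaller than its sample space. It is natural to hope
that the number of examples needed for learning shrinks accordingly. Pereg
\citep{Pereg} studies this question for the recovery of a signal $\x$ of length
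$n$ from an observation $\y=g(\x)+\w$. The main result
\citep[Theorem~5]{Pereg} identifies $2^{nI(X;Y)}$ as a sample size at which a
small training error guarantees an equally small generalization error.

Related claims about the information bottleneck have been examined before.
Hafez-Kolahi et al. (2019) \citep{Hafez} criticize the loose use of the AEP in
generalization arguments. They prove a bound in terms of the input entropy by
restricting predictors to the most probable inputs. Kawaguchi et al. (2023)
\citep{Kawaguchi} prove bounds for learned representations, with an extra term
for the dependence of the encoder on the sample. For additive noise channels,
Weinberger (2021) \citep{Weinberger} bounds the generalization gap uniformly over
codebooks and minimum distance decoders. We know of no earlier correction, or
second proof, of Pereg's theorem.

Our aim was a simpler proof of that theorem as stated. This aim cannot be met,
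because the statement is false (Theorem~\ref{thm:false}). We prove instead that
its exact inequalities hold under three added hypotheses, none of which can be
dropped (Theorem~\ref{thm:exact}). We also prove that its exponent is correct for
random samples, provided that the class of predictors is chosen suitably
(Theorem~\ref{thm:dict}). The latter proof only lists the probable outputs in a
dictionary and counts the dictionaries. A further argument removes the assumption
in \citep{Pereg} that the observation determines the signal
(Theorem~\ref{thm:overlap}).

\section{Background}

We keep the convention of \citep{Pereg}, in which $\y$ is the learner's
\textit{input} and $\x$ its desired \textit{output}. Two classical results are
used without proof.

\begin{theorem}[AEP \citep{McMillan}]\label{thm:aep}
If $u_1,u_2,\ldots$ is a stationary ergodic process on a finite alphabet with
entropy rate $H$, then $-\frac1n\log_2P_U(u_1,\ldots,u_n)\to H$ in probability.
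\end{theorem}

\begin{theorem}[Hoeffding's inequality \citep{Hoeffding}]\label{thm:hoef}
The average of $m$ i.i.d.\ random variables in $[0,1]$ differs from its
expectation by more than $\gamma>0$ with probability at most $2e^{-2m\gamma^2}$.
\end{theorem}

Fix finite alphabets $\cX,\cY,\cW$, with $|\cX|\ge2$ and with $\cY,\cW$ contained
in an abelian group. Let $\cZ=\cY-\cW$ be the set of differences. For each $n$ we
have a law $P_X$ on $\cX^n$, a function $g:\cX^n\to\cZ^n$, and
\[
\y=g(\x)+\w\in\cY^n,\qquad \x\sim P_X .
\]
The noise $\w$ is independent of $\x$ and has i.i.d.\ entries with a fixed law
$q$ on $\cW$. A function $v$ on $\cW$ is always extended by zero, and we write
$v^n(\w)=\prod_{j}v(w_j)$. Thus $P(\y|\x)=q^n(\y-g(\x))$.

For asymptotic statements we assume that $-\frac1n\log_2P_Y(\y)$ converges in
probability to a constant $H(Y)$. By Theorem~\ref{thm:aep}, this holds in the
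stationary ergodic setting of \citep{Pereg}. Put $I=I(X;Y)=H(Y)-H(q)$ and
\[
\tau(T)=\Pr\big[P(\y|\x)>T\,P_Y(\y)\big].
\]
The law of large numbers gives $-\frac1n\log_2P(\y|\x)\to H(q)$ in probability.
Therefore, as $n\to\infty$,
\begin{equation}\label{eq:tail}
\tau(2^{n\cR})\to0\qquad\text{for every }\cR>I .
\end{equation}

We call the problem \textit{distinguishable} if no $\y$ has positive joint
probability with two different outputs. This is assumed in \citep{Pereg}. It
implies $P(\y|\x)/P_Y(\y)=1/P_X(\x)$ for every pair of positive probability, and
hence
\begin{equation}\label{eq:dist}
\tau(T)=\Pr\big[P_X(\x)<1/T\big].
\end{equation}

\section{Sample Complexity and Generalization Error}

Let $\Psi=\{\y_i,\x_i\}_{i=1}^m$ be a training set, drawn i.i.d.\ from $P_{X,Y}$
unless stated otherwise. Let $\ell:\cX^n\times\cX^n\to[0,1]$ be a loss. A
predictor $h:\cY^n\to\cX^n$ has \textit{training error} and
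\textit{generalization error}
\[
\cL_\Psi(h)=\frac1m\sum_{i=1}^m\ell(h(\y_i),\x_i),\qquad
\cL(h)=E\,\ell(h(\y),\x).
\]
The Bayes risk $\cL^*$ is the minimum of $\cL$ over all predictors.

The claim of \citep[Theorem~5]{Pereg} is that, for large $n$, a trained predictor
with $\cL_\Psi(h_\Psi)\le\Delta_m\ll1$ satisfies
\begin{equation}\label{eq:claim}
\begin{aligned}
\cL(h_\Psi)&\le\Delta_m &&\text{if } m\ge2^{nI},\\
\cL(h_\Psi)&\le\Delta &&\text{if }
2^{nI}\frac{1-\Delta}{1-\Delta_m}\le m<2^{nI},
\end{aligned}
\end{equation}
where $\Delta_m\le\Delta\le1$. Predictors there are taken to be surjective. The
noiseless case is \citep[Theorem~4]{Pereg}.

\begin{theorem}[counterexamples]\label{thm:false}
Let $\ell(\ba,\x)=\mathbf 1[\ba\ne\x]$.
\begin{enumerate}[label=(\alph*)]
\item There is a memoryless, distinguishable problem with $I=1$ in which every
training set of size $m$ admits a surjective predictor with
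\[
\cL_\Psi(h_\Psi)=0,\qquad \cL(h_\Psi)\ge1-(m+2^n)4^{-n}.
\]
\item Suppose there is no noise. For all $n$, $m$ and $P_X$, and every possibly
randomized learning algorithm, there is a permutation $g$ of $\cX^n$ such that
\begin{equation}\label{eq:lower}
E\,\cL(h_\Psi)\ge\sum_{\x}P_X(\x)\big(1-P_X(\x)\big)^m-\max_{\x}P_X(\x).
\end{equation}
\end{enumerate}
\end{theorem}

With $I=1$ and $\Delta_m=0$, claim \eqref{eq:claim} promises error $0$ at $m=2^n$
and error at most $1/2$ at $m=2^{n-1}$. In part (a) the error tends to $1$ at
both sizes, however the examples are selected. Neither an $o(1)$ term nor a
slightly larger exponent repairs the claim.

Part (b) shows that a better algorithm does not repair it either, when $g$ is
unknown. For $P_X$ uniform on $\{0,1\}^n$, the right side of \eqref{eq:lower}
tends to $e^{-1}>0$ and $e^{-1/2}>1/2$ at these two sizes. In particular, the
noiseless statement also fails.

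The examples correspond to two steps in \citep[Appendix~C]{Pereg}. The jointly
typical set is there given $2^{nI}$ elements, whereas in part (a) it has $4^n$.
Also, $m$ random draws are counted as if they were distinct or evenly spread. The
next theorem states hypotheses under which that count is valid.

\begin{theorem}[sample size for a balanced training set]\label{thm:exact}
Let $N=2^{nI}$, and let $\Psi$ be any list of $m$ pairs of positive probability.
Assume that
\begin{enumerate}[label=(\roman*)]
\item $P_X$ is uniform on a set of $N$ outputs;
\item on pairs of positive probability, $\ell(h_\Psi(\y),\x)$ depends only on $\x$;
\item no output occurs in $\Psi$ more than $\max\{1,m/N\}$ times.
\end{enumerate}
If $\cL_\Psi(h_\Psi)\le\Delta_m<1$, then both lines of \eqref{eq:claim} hold.
\end{theorem}

Hypothesis (ii) is automatic without noise. None of the three can be omitted, as
we check after the proof. They are restrictive, however, and random samples of
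size comparable to $N$ rarely satisfy (iii).

For random samples, Theorem~\ref{thm:false}(a) forces us to restrict the
predictor. The concluding section of \citep{Pereg} suggests using a dictionary to
build the training set. We use dictionaries as the hypothesis class.

\medskip\noindent\textit{Definition} (dictionary predictors).
Let $m\ge n^2$ and $K=\lfloor m/n^2\rfloor$. A \textit{dictionary} consists of
$K$ pairs $(\bu_k,\z_k)\in\cX^n\times\cZ^n$, with repetitions allowed, and a
weight function $v:\cW\to\{0,1/n^2,2/n^2,\ldots,1\}$. Its predictor is
\begin{equation}\label{eq:pred}
h(\y)=\operatorname*{arg\,min}_{\ba\in\cX^n}\
\sum_{k=1}^K v^n(\y-\z_k)\,\ell(\ba,\bu_k),
\end{equation}
with ties broken in a fixed order. Let $\cH$ be the class of these predictors,
which need not be surjective, and set
\[
\gamma_n=\sqrt{\frac{\ln(|\cX||\cZ|)+|\cW|+2}{2n}} .
\]
The class $\cH$ does not depend on $P_X$, $g$, $q$ or $I$.

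\begin{theorem}[sample size for a random training set]\label{thm:dict}
With probability at least $1-e^{-n}$,
\begin{equation}\label{eq:gap}
|\cL(h)-\cL_\Psi(h)|\le\gamma_n\qquad\text{for all }h\in\cH .
\end{equation}
If the problem is distinguishable, then on this event every minimizer $h_\Psi$ of
the training error over $\cH$ satisfies
\begin{equation}\label{eq:excess}
\cL(h_\Psi)\le\cL^*+\tau(K)+2\gamma_n .
\end{equation}
\end{theorem}

By \eqref{eq:gap}, dictionary predictors obey both lines of \eqref{eq:claim} up
to an additive $\gamma_n=O(n^{-1/2})$. This alone would hold for any sufficiently
small class, including one unable to fit the data. The mutual information enters
through \eqref{eq:excess}, which says when $\cH$ is rich enough to compete with
all predictors. The same class works when different outputs can produce the same
input.

\begin{theorem}[sample size without distinguishability]\label{thm:overlap}
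On the event \eqref{eq:gap}, every minimizer $h_\Psi$ of the training error over
$\cH$ satisfies, for all $T>0$,
\[
\cL(h_\Psi)\le\cL^*+\tau(T)+\sqrt{\frac{2nT\ln|\cX|}{K}}
+\big(e^{|\cW|/n}-1\big)+2\gamma_n .
\]
\end{theorem}

The appendices contain the proofs of
Theorems~\ref{thm:false}--\ref{thm:overlap}.

These bounds determine the learning rate of \citep[Definition~6]{Pereg}. Let
$m=\lceil2^{n\cR}\rceil$ with $\cR>I$, and take $T=2^{n(\cR+I)/2}$. Then
$nT/K\to0$, and \eqref{eq:tail} gives $\tau(T)\to0$ and $\tau(K)\to0$. By
Theorem~\ref{thm:dict} in the distinguishable case, and by
Theorem~\ref{thm:overlap} in general, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:rate}
\cL(h_\Psi)=\cL_\Psi(h_\Psi)+o(1)=\cL^*+o(1).
\end{equation}
In particular, fix any tolerance $\Delta_m>\limsup_n\cL^*$. For large $n$, with
the same probability, training achieves $\cL_\Psi(h_\Psi)\le\Delta_m$, and the
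conclusion $\cL(h_\Psi)\le\Delta_m$ holds with no error term.

Conversely, apply Theorem~\ref{thm:false}(b) to any i.i.d.\ source of entropy
$H>0$, so that $I=H$, and let $0<\cR<I$. By the AEP, $mP_X(\x)\to0$ in
probability, and also $\max_\x P_X(\x)\to0$. The right side of \eqref{eq:lower}
therefore tends to $1$, although $\cL^*=0$. Thus no rate below $I$ suffices for
all target functions.

\section{Conclusions and Discussion}

The exponent proposed in \citep{Pereg} is the correct worst-case threshold for
learning an unknown target function under additive i.i.d.\ noise on finite
alphabets. The stated guarantee needs two changes. The predictor must be
restricted, since otherwise it can memorize the noise. The sample size must also
leave a margin above $2^{nI}$, since random draws repeat. With these changes, the
distinguishable case follows from a count of dictionaries.

Our results concern the number of examples only, and we give no efficient way to
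minimize over $\cH$. The lower bound is a worst case over $g$, so structured
target functions may need far fewer examples. Continuous alphabets are not
treated here.

\section*{Appendix A}

\textbf{Proof of Theorem \ref{thm:false}}

(a) Let $\x$ and $\w$ be independent and uniform on $\{0,1\}^n$, and let
$\y=2\x+\w$. Then $\y$ is uniform on $\{0,1,2,3\}^n$, so $I=2-1=1$. The problem
is distinguishable, because $\x=f(\y)$, where $f(\y)=\lfloor\y/2\rfloor$
entrywise.

Let $S$ consist of the training inputs together with $\{0,2\}^n$. Define
$h_\Psi(\y)$ to be $f(\y)$ on $S$, and the bitwise complement of $f(\y)$
elsewhere. This predictor has zero training error. It is surjective because
$h_\Psi(2\x)=\x$. It errs at every input outside $S$, and $|S|\le m+2^n$.

(b) We use the no-free-lunch argument of averaging over targets
\citep{Wolpert,SSBD}. Choose the permutation $g$ uniformly at random. Condition
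on $\Psi$ and on the randomness of the algorithm, which fixes $h_\Psi$. Let $B$
and $C$ be the sets of outputs and of inputs in $\cX^n$ that are absent from
$\Psi$. For each $\x\in B$, the input $g(\x)$ is conditionally uniform on $C$. If
$B$ is nonempty, the expected mass of the correctly predicted outputs in $B$ is
therefore
\[
\frac1{|C|}\sum_{\y\in C}\sum_{\x\in B}P_X(\x)\,\mathbf 1[h_\Psi(\y)=\x]
\le\max_\x P_X(\x).
\]
So the conditional expectation of $\cL(h_\Psi)$ is at least
$P_X(B)-\max_\x P_X(\x)$, which is also true when $B$ is empty. Each $\x$ lies in
$B$ with probability $(1-P_X(\x))^m$. Hence \eqref{eq:lower} holds on average
over $g$, and so for some $g$. \qed

\section*{Appendix B}

\textbf{Proof of Theorem \ref{thm:exact}}

This is the count of \citep[Appendices~B and~C]{Pereg}, applied to $1-\ell$ so
that both ranges of $m$ are handled together. Write $\varphi(\x)$ for the loss in
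(ii) and $m_\x$ for the number of occurrences of $\x$ in $\Psi$. Let
$\lambda=\min\{1,m/N\}$. Hypothesis (iii) says that $1/N\ge\lambda m_\x/m$.
Summing over the $N$ outputs,
\[
1-\cL(h_\Psi)=\sum_\x\frac{1-\varphi(\x)}{N}
\ge\lambda\sum_\x\frac{m_\x}{m}\big(1-\varphi(\x)\big)
\ge\lambda(1-\Delta_m).
\]
This is \eqref{eq:claim}. \qed

\medskip
Each hypothesis is needed. Theorem~\ref{thm:false}(a), with one example for each
output, violates only (ii). Theorem~\ref{thm:false}(b), with uniform $P_X$,
violates only (iii). For (i), take i.i.d.\ bits of entropy $0<H<1$, with $\y=\x$,
and train on any set $S$ of $m=\lfloor2^{nH}\rfloor$ distinct outputs. By the
central limit theorem for $\log_2P_X(\x)$,
\[
P_X(S)\le\Pr\big[P_X(\x)>2^{-nH}/n\big]+\frac1n\longrightarrow\frac12 .
\]
A predictor that is correct exactly on $S$ has error at least $1/2-o(1)$, whereas
\eqref{eq:claim} would give $o(1)$. Thus the AEP cannot replace exact uniformity.

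\section*{Appendix C}

\textbf{Proof of Theorem \ref{thm:dict}}

We first count the dictionaries, as in Occam's razor \citep{Blumer,SSBD}. We have
$|\cH|\le(|\cX||\cZ|)^{nK}(n^2+1)^{|\cW|}$. Since $m\ge n^2K$ and
$\ln(n^2+1)\le n$, it follows that $2m\gamma_n^2\ge\ln|\cH|+2n$. By
Theorem~\ref{thm:hoef} and a union bound, \eqref{eq:gap} fails with probability
at most $2e^{-2n}\le e^{-n}$. When it holds, every $h\in\cH$ satisfies
\begin{equation}\label{eq:erm}
\cL(h_\Psi)\le\cL_\Psi(h_\Psi)+\gamma_n\le\cL_\Psi(h)+\gamma_n
\le\cL(h)+2\gamma_n .
\end{equation}

It remains to exhibit one good dictionary. We keep the probable outputs, much as
\citep{Hafez} keeps the probable inputs. The set $A=\{\x:P_X(\x)\ge1/K\}$ has at
most $K$ elements, and by \eqref{eq:dist} its probability is $1-\tau(K)$. Let
$\bu_1,\ldots,\bu_K$ be outputs of positive probability that include all of $A$.
Put $\z_k=g(\bu_k)$, and let $v$ be the indicator of the support of $q$.

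Suppose that $\x\in A$ and $P(\y|\x)>0$. By distinguishability, the weight
$v^n(\y-\z_k)$ is nonzero exactly when $\bu_k=\x$. So the predictor
\eqref{eq:pred} minimizes $\ell(\cdot,\x)$, and no predictor has a smaller loss
on this pair. Hence $\cL(h)\le\cL^*+\tau(K)$, and \eqref{eq:erm} gives
\eqref{eq:excess}. \qed

\section*{Appendix D}

\textbf{Proof of Theorem \ref{thm:overlap}}

By \eqref{eq:erm}, one good dictionary again suffices, and we now choose it at
random. A random codebook with a truncated likelihood ratio is the method of soft
covering \citep{Wyner,HanVerdu,Cuff}. The same truncation is used for importance
sampling in \citep{CD}.

Let $v(w)=\lceil n^2q(w)\rceil/n^2$, and define
\[
V(\y|\x)=v^n(\y-g(\x)),\qquad
U(\y|\x)=P(\y|\x)\,\mathbf 1\big[P(\y|\x)\le TP_Y(\y)\big].
\]
Then $U(\y|\x)\le P(\y|\x)\le V(\y|\x)$, and
\begin{equation}\label{eq:round}
\sum_\y\big(V(\y|\x)-P(\y|\x)\big)\le\Big(1+\frac{|\cW|}{n^2}\Big)^n-1
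\le e^{|\cW|/n}-1 .
\end{equation}
Draw $\bu_1,\ldots,\bu_K$ independently from $P_X$ and put $\z_k=g(\bu_k)$. All
expectations below are over this draw. For $F\in\{U,V\}$ and any predictor $h$,
let
\[
S_F(h)=\frac1K\sum_{k=1}^K\sum_\y F(\y|\bu_k)\,\ell(h(\y),\bu_k).
\]
By \eqref{eq:pred}, the predictor $\hat h$ of this dictionary minimizes $S_V$
over all predictors.

For $P_Y(\y)>0$ and $\ba\in\cX^n$, set
\[
\xi_k(\y,\ba)=\frac{U(\y|\bu_k)\,\ell(\ba,\bu_k)}{P_Y(\y)},\qquad
D(\y,\ba)=E\,\xi_1(\y,\ba)-\frac1K\sum_{k=1}^K\xi_k(\y,\ba),
\]
and let $G=\sum_\y P_Y(\y)\max_\ba D(\y,\ba)$, summed over these $\y$. Note that
$U$ vanishes at all other $\y$. Replacing $P(\y|\x)$ by $U(\y|\x)$ removes joint
probability $\tau(T)$. So, simultaneously for all $h$,
\[
\cL(h)\le\tau(T)+S_U(h)+\sum_\y P_Y(\y)D(\y,h(\y))\le\tau(T)+S_V(h)+G .
\]
Apply this to $\hat h$ and use $S_V(\hat h)\le S_V(h^*)$, where $h^*$ is a fixed
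predictor attaining $\cL^*$. Taking expectations and using \eqref{eq:round},
\begin{equation}\label{eq:avg}
E\,\cL(\hat h)\le\tau(T)+\cL^*+\big(e^{|\cW|/n}-1\big)+E\,G .
\end{equation}

To bound $E\,G$, we combine the lower tail estimate for nonnegative variables
\citep{Maurer} with the usual exponential bound on a maximum \citep{BLM}. Fix
$\y$ and $\ba$. The variables $\xi_k$ are i.i.d., with $0\le\xi_k\le T$ and
$E\,\xi_k\le1$, so $E\,\xi_k^2\le T$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,
every $s>0$ satisfies
\[
E\,e^{-s\xi_k/K}\le\exp\Big(-\frac{s\,E\,\xi_k}{K}+\frac{s^2T}{2K^2}\Big),
\qquad\text{and hence}\qquad
E\,e^{sD(\y,\ba)}\le e^{s^2T/(2K)} .
\]
By Jensen's inequality,
\[
E\max_\ba D(\y,\ba)\le\frac1s\ln\sum_\ba E\,e^{sD(\y,\ba)}
\le\frac{n\ln|\cX|}{s}+\frac{sT}{2K}.
\]
Choosing $s=\sqrt{2Kn\ln|\cX|/T}$ and averaging over $\y$ gives
$E\,G\le\sqrt{2nT\ln|\cX|/K}$. Some dictionary has error at most the average in
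\eqref{eq:avg}. Inserting its predictor in \eqref{eq:erm} completes the proof.
\qed

\end{document}
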